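# Optimal Honest Confidence Sets for Compositional Regression via Least-Complexity Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional structure is a standard explanation for the accuracy of deep learning, and estimators that adapt to it are well understood. Much less is known about whether that accuracy can be certified from data. We settle this question, up to logarithmic factors, for regression functions $f\circ\phi$ with an unknown Hölder feature map $\phi$ and an unknown Hölder head $f$, at all smoothness levels. We find the smallest possible size of an honest $L^2$ confidence set, give a necessary and sufficient condition for adaptation, and determine the separation that restores adaptation when the condition fails. The answer differs from that for classical smoothness classes, where confidence sets adapt over a factor-of-two range of smoothness. Learning the features can narrow this range. For Lipschitz heads and moderately smooth features, it removes the range entirely.

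## 1 Introduction

Many predictors consist of a learned representation followed by a head. The corresponding statistical model writes the regression function as $f\circ\phi$, where $\phi$ maps $d$ inputs to $p<d$ features (Juditsky et al., 2009). Model selection and deep networks attain the minimax $L^2$ rate in this model and in its deeper versions, up to logarithms (Baraud & Birgé, 2014; Schmidt-Hieber, 2020; Kohler & Langer, 2021). An adaptive estimator is therefore more accurate when the truth is simpler than the model requires.

A confidence set should tell the user when this has happened. It is *honest* if it covers every function in the model, and *adaptive* if its size follows the estimation rate of the simplest class containing the truth. For Hölder and Sobolev classes the theory is complete. A set that is honest at smoothness $s$ can adapt up to smoothness $2s$ and no further (Juditsky & Lambert-Lacroix, 2003; Cai & Low, 2006; Robins & van der Vaart, 2006). Wider adaptation requires removing functions close to the smoother class (Bull & Nickl, 2013).

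These results use one linear space that approximates the whole class optimally. Compositional classes generally have no such space, because the right space depends on $\phi$.

Recent work gives positive results for networks under restrictions on the truth. In particular, *Adaptive deep credible sets* (2026) obtains honest adaptive balls for compositional functions that are typical under a random model. This leaves three questions that, to our knowledge, have been open. How small can a set be if it is honest over an entire compositional class? When can it adapt? If it cannot, what must be removed?

**Our contribution.** Let $f$ have smoothness $\gamma$, let $\phi$ have smoothness $\beta$, and put $\beta_*=\beta\min(\gamma,1)$. The estimation rate is $n^{-1/(2+\kappa)}$, where $\kappa=\max\{p/\gamma,\ d/\beta_*\}$.

- We show that the smallest size of an honest set in Gaussian white noise is $n^{-1/(2+\tau)}$ up to logarithms, where $\tau=\max\{\tau_1,\tau_2,\tau_3\}$ and
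$$
\tau_1=\frac d{2\beta_*},\qquad \tau_2=\frac1\gamma\min\Big\{\frac d2,\frac d\beta\Big\},\qquad \tau_3=\frac1{2\gamma}\min\Big\{d,\ p+\frac d\beta\Big\}.\tag{1}
$$
In regression with known variance, $\min(\tau,2)$ replaces $\tau$. Classical theory would suggest $\tau=\kappa/2$. Here $\tau/\kappa$ takes every value in $[1/2,1]$.
- We characterize the finite families of such classes that admit honest adaptive sets. For every other family we determine the separation that is necessary and sufficient. One selection rule attains both results.
- We identify compositional classes of arbitrary depth in which certification is as hard as estimation.

The appendices contain the proofs.

## 2 Problem Formulation

**Notation.** Let $\mathcal X=[0,1]^d$ and $\ell=\ln n$. We write $\|\cdot\|$ for the $L^2(\mathcal X)$ norm and $|\cdot|$ for the maximum norm of a vector. Distances and diameters of sets of functions refer to $\|\cdot\|$. Constants $c,C>0$ depend only on the parameters of the classes and may change between lines. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le\ell^Cb$. Throughout, $n$ is sufficiently large.

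**Compositional regression problem.** Let $\|F\|_s$ be the maximum of the supremum norms of the derivatives of $F$ of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of highest order. Let $\mathcal H^s_k$ be its unit ball on $\mathbb R^k$. For $\theta=(p,\gamma,\beta)$ with $1\le p<d$ and $\gamma,\beta>0$, define
$$
\mathcal G_\theta=\{f\circ\phi|_{\mathcal X}:\ f\in\mathcal H_p^\gamma,\ \phi\in(\mathcal H_d^\beta)^p\}.
$$
We treat two observation models and denote the law of the data by $\mathbb P_g$.

- **(W)** White noise: $dY=g\,dx+n^{-1/2}dW$ on $\mathcal X$. Here we put $\bar\tau=\tau$.
- **(R)** Regression: $Y_i=g(X_i)+\xi_i$ for $i\le n$, with independent uniform $X_i$ and standard Gaussian $\xi_i$. Here we put $\bar\tau=\min(\tau,2)$.

By (1), $\kappa/2\le\tau\le\kappa$.

**Certification problem.** Fix $\alpha\in(0,1/2)$. A random set $\hat{\mathcal C}$ is *honest* over $\mathcal F$, which may depend on $n$, if
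$$
\liminf_n\inf_{g\in\mathcal F}\mathbb P_g(g\in\hat{\mathcal C})\ge1-\alpha .
$$
Given a finite set $\Theta$ of parameters, it is *adaptive* if, for each $\theta\in\Theta$, we have $\operatorname{diam}\hat{\mathcal C}\lessapprox n^{-1/(2+\kappa(\theta))}$ with probability tending to one uniformly over $\mathcal F\cap\mathcal G_\theta$.

## 3 Least-Complexity Selection

Split the data into two independent halves. In (W), this is done by adding and subtracting independent noise. Each class plays two roles.

- On the first half, it supplies a fit $\hat g_\theta=\hat f\circ\hat\phi\in\mathcal G_\theta$.
- On the second half, it supplies an *auditor* $T_\theta(g_0)$, which estimates the loss $\|g_0-g\|^2$ of any proposed predictor $g_0$.

An auditor never overstates the loss by much. If the truth belongs to its class, it does not understate it by much either.

For one sufficiently large constant $C_0$, common to all classes, put
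$$
\varepsilon_\theta=\ell^{C_0}n^{-1/(2+\kappa(\theta))},\qquad \rho_\theta=\ell^{C_0}n^{-1/(2+\bar\tau(\theta))}.
$$
We select the least complex representation and head that survive the worst audit:
$$
\hat\theta\in\arg\min\Big\{\kappa(\theta):\ \theta\in\Theta,\ \ \max_{\theta'\in\Theta}\big[T_{\theta'}(\hat g_\theta)-\rho_{\theta'}^2\big]\le2\varepsilon_\theta^2\Big\}.\tag{2}
$$
If none survives, we choose arbitrarily. The confidence set is the ball with center $\hat g_{\hat\theta}$ and radius $3\varepsilon_{\hat\theta}$.

Rule (2) is of Lepski's type (Lepski, 1991). Fukuchi et al. (2026) select representations by their worst-case Lepski complexity in meta-learning, and Bull and Nickl (2013) select the radius of a Sobolev confidence ball by tests. The new work lies in constructing the auditors and proving that their resolution $\rho_\theta$ is optimal.

## 4 Optimal Confidence Sets via Least-Complexity Selection

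**Main result.** The first theorem concerns a single class.

**Theorem 1 (Main theorem).** *Fix $\theta$ and either observation model.*

*(a) Let $g_0$ be any predictor that is bounded by one and independent of the data. There is a radius $\hat R$ such that, for every $g\in\mathcal G_\theta$, with probability at least $1-1/n$,*
$$
\|g_0-g\|\le\hat R\le2\|g_0-g\|+2\rho_\theta .
$$

*(b) There is a constant $C$ such that every set that is honest over $\mathcal G_\theta$ satisfies*
$$
\mathbb P_0\big(\operatorname{diam}\hat{\mathcal C}\ge\ell^{-C}n^{-1/(2+\bar\tau)}\big)\ge1-2\alpha-o(1).
$$

The proof also shows that $n^{-1/(2+\bar\tau)}$ is, up to logarithms, the minimax separation rate for testing $g=0$ within $\mathcal G_\theta$. For Lipschitz heads and $d\ge2p$, the exponents are as follows.

| Feature smoothness | Estimation $\kappa$ | Certification $\tau$ |
|---|---|---|
| $\beta\le1$ | $d/\beta$ | $d/(2\beta)$ |
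| $1\le\beta\le2$ | $d/\beta$ | $d/2$ |
| $2\le\beta\le d/p$ | $d/\beta$ | $d/\beta$ |
| $\beta\ge d/p$ | $p$ | $(p+d/\beta)/2$ |

In the second row, smoother features improve estimation but not certification. In the third, certifying that the zero function is accurate is as hard as learning the hardest member of the class. In the fourth, learning the features is free for estimation but has a polynomial cost for certification.

**Adaptation.** For $s\ge0$, let
$$
\mathcal G_\theta[s]=\{g\in\mathcal G_\theta:\ \operatorname{dist}(g,\mathcal G_{\theta'})\ge s\text{ for all }\theta'\in\Theta\text{ with }\kappa(\theta')<\bar\tau(\theta)\}.
$$

**Theorem 2 (Adaptation and optimal separation).** *Let $\Theta$ be finite.*

*(a) The ball of Section 3 is honest and adaptive over $\bigcup_\theta\mathcal G_\theta[3\rho_\theta]$.*

*(b) There is a constant $C$ with the following property. If some $\theta$ has $\bar\tau(\theta)>\min_\Theta\kappa$ and $s_\theta\le\ell^{-C}n^{-1/(2+\bar\tau(\theta))}$, then no set is honest and adaptive over $\bigcup_\theta\mathcal G_\theta[s_\theta]$.*

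*In particular, an honest adaptive set over the full union $\bigcup_\theta\mathcal G_\theta$ exists if and only if $\max_\Theta\bar\tau\le\min_\Theta\kappa$.*

**Deep compositions.** Let $\mathcal D$ consist of the maps $g_L\circ\dots\circ g_1$ with $g_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$, $d_0=d$ and $d_L=1$. Each coordinate of $g_i$ lies in the unit $\beta_i$-Hölder ball and depends on at most $k_i$ variables. The estimation exponent of Schmidt-Hieber (2020) is
$$
\kappa_{\mathcal D}=\max_i\frac{k_i}{\beta_i\prod_{j>i}\min(\beta_j,1)}.
$$

**Corollary 3.** *Suppose the maximum is attained at a layer $i$ with $\beta_i\ge2$ and $k_i\le\min(d_0,\dots,d_{i-1})$, and that $\beta_j\le1$ for some $j>i$. Then Theorem 1(b) holds for $\mathcal D$ with $\tau=\kappa_{\mathcal D}$.*

### 4.1 Fits

On a bounded cube, $\mathcal H_k^s$ has a supremum-norm $\epsilon$-net of log-cardinality $O(\epsilon^{-k/s})$ (Kolmogorov & Tikhomirov, 1959). We always choose nets inside the class being covered. Composing nets gives an $\epsilon$-net of $\mathcal G_\theta$ of log-cardinality $O(\epsilon^{-\kappa})$.

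Let $\hat g_\theta$ be the least-squares estimator over this net, with $\epsilon=n^{-1/(2+\kappa)}$. For a finite class $\mathcal N$ and a truth $g$, all bounded by one, the standard oracle inequality bounds the squared error by $C[\operatorname{dist}(g,\mathcal N)^2+\ln(n|\mathcal N|)/n]$ with probability at least $1-1/n$. Hence, with this probability,
$$
\|\hat g_\theta-g\|\le C\operatorname{dist}(g,\mathcal G_\theta)+\varepsilon_\theta.\tag{3}
$$

### 4.2 Auditors

An *$(N,H)$-library*, with $H\ge1$, is a collection of at most $e^H$ linear spaces of dimension at most $N$. Its *cost* is $\sqrt{NH}+H$. Lemma 6 constructs a few libraries whose sums approximate $\mathcal G_\theta$. We add the library $\{\operatorname{span}(g_0)\}$ and call the resulting list $\mathcal L_1,\dots,\mathcal L_K$.

Let $Z$ be the observation with $g_0$ subtracted. Projections $\Pi_V$ and dimensions are computed in a Hilbert space with norm $\|\cdot\|_*$. In (W) this is $L^2(\mathcal X)$. In (R) it is $\mathbb R^n$ with the empirical norm. Define
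$$
T_\theta(g_0)=\max_{V=V_1+\dots+V_K,\ V_i\in\mathcal L_i}\Big\{\|\Pi_VZ\|_*^2-\frac{\dim V}n\Big\}.\tag{4}
$$
In (R) with $\tau>2$, we instead use the single space $V=\mathbb R^n$.

## 5 Related Work

**Honest confidence sets.** Li (1989) found the radius $n^{-1/4}$ for regression without structural assumptions, which explains the cap $\bar\tau\le2$ in (R). Constructing balls by estimating the loss, and bounding their size below by a testing problem, are established methods (Baraud, 2004; Robins & van der Vaart, 2006; Bull & Nickl, 2013). Aronow and Lopatto (2026) extend the factor-of-two theory to binary regression without design smoothness. In sparse linear regression, Nickl and van de Geer (2013) showed that adaptation can fail altogether.

**Compositional models.** Juditsky et al. (2009) study supremum-norm estimation of $f\circ\phi$. Baraud and Birgé (2014) approximate it by linear spaces indexed by a net of feature maps, which is one of the libraries used below. Franssen and Szabó (2022) and *Adaptive deep credible sets* (2026) study the coverage of Bayesian sets built from networks. Our results cover every member of the class and come with matching lower bounds.

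**Techniques.** Libraries of subspaces appear in Temlyakov (1998), and multiple chi-square tests in Baraud et al. (2003). Our lower bounds use Ingster's second-moment method (Ingster & Suslina, 2003). Related detection problems concern chirps (Candès et al., 2008) and hidden paths (Arias-Castro et al., 2008). Lemma 8 starts from the sine-Gordon expansion of statistical mechanics (Fröhlich, 1976) and uses a spanning-forest bound, as in cluster expansions. Lemma 9 uses the local nondeterminism method of Berman (1973) and Pitt (1978).

## 6 Conclusion

We determined the optimal size of honest confidence sets for $f\circ\phi$, the range over which they adapt, and the separation needed outside that range. Estimation and certification have different phase transitions. Compositional structure can make a predictor more accurate without making that accuracy easier to verify.

**Limitations.** The logarithmic factors are not optimized, and the procedures are not computationally efficient. The noise is Gaussian with known variance, and $\Theta$ is finite. For deeper compositions, Corollary 3 covers one regime, and the general exponent remains open.

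## Appendix A. Analyses

The main results follow from two theorems.

**Theorem 4 (Auditor guarantee).** *Let $g$ and $g_0$ be bounded by one. With probability at least $1-1/n$,*
$$
T_\theta(g_0)\le2\|g-g_0\|^2+\rho_\theta^2,
$$
*and, if $g\in\mathcal G_\theta$, also $T_\theta(g_0)\ge\frac12\|g-g_0\|^2-\rho_\theta^2$.*

**Theorem 5 (Undetectable compositions).** *For some $C$, put $\underline\rho=\ell^{-C}n^{-1/(2+\bar\tau)}$. There are priors $\pi$ on $\{g\in\mathcal G_\theta:\|g\|\ge\underline\rho\}$ such that the total variation distance between $\mathbb P_\pi=\int\mathbb P_g\,d\pi$ and $\mathbb P_0$ tends to zero.*

**Proof of Theorem 1.** For (a), take $\hat R^2=2\max\{T_\theta(g_0)+\rho_\theta^2,0\}$ and apply Theorem 4.

For (b), consider the event that $\hat{\mathcal C}$ contains a function of norm at least $\underline\rho$. By honesty, its $\mathbb P_\pi$-probability is at least $1-\alpha-o(1)$. By Theorem 5, the same holds under $\mathbb P_0$. Also, $\mathbb P_0(0\in\hat{\mathcal C})\ge1-\alpha-o(1)$. On the intersection of these events, the diameter is at least $\underline\rho$. ∎

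**Proof of Theorem 2.** (a) Let $g\in\mathcal G_\theta$. With probability $1-O(1/n)$, inequality (3) holds for $\hat g_\theta$, and Theorem 4 holds for every auditor applied to every fit. On this event $\theta$ is feasible in (2). Thus $\varepsilon_{\hat\theta}\le\varepsilon_\theta$, which proves adaptivity.

The selected fit passes the auditor $T_\theta$, so
$$
\|\hat g_{\hat\theta}-g\|^2\le4\varepsilon_{\hat\theta}^2+4\rho_\theta^2.
$$
If $\kappa(\hat\theta)\ge\bar\tau(\theta)$, then $\rho_\theta\le\varepsilon_{\hat\theta}$ and the ball contains $g$. Otherwise $\operatorname{dist}(g,\mathcal G_{\hat\theta})<3\rho_\theta$, so $g\notin\mathcal G_\theta[3\rho_\theta]$. This proves honesty.

(b) Take the prior of Theorem 5 for $\theta$, and suppose $s_\theta\le\underline\rho/\ell$. Fix $\theta'$ with $\kappa(\theta')<\bar\tau(\theta)$, so that $\varepsilon_{\theta'}=o(\underline\rho)$. By (3), the event $\|\hat g_{\theta'}\|>\underline\rho/2$ has vanishing probability under $\mathbb P_0$. It has probability $1-O(1/n)$ whenever $\|g\|\ge\underline\rho$ and $\operatorname{dist}(g,\mathcal G_{\theta'})<s_\theta$. By Theorem 5, the prior mass of such $g$ must vanish. Hence $\pi(\mathcal G_\theta[s_\theta])\to1$.

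Let $\theta_0$ minimize $\kappa$. Nothing is removed from $\mathcal G_{\theta_0}$, because $\bar\tau(\theta_0)\le\kappa(\theta_0)$, so the model contains zero. The proof of Theorem 1(b) now gives diameter at least $\underline\rho$ under $\mathbb P_0$ with probability at least $1-2\alpha-o(1)$. This exceeds $\varepsilon_{\theta_0}$ by a power of $n$, contradicting adaptivity.

Finally, if $\max\bar\tau\le\min\kappa$, then (a) removes nothing. Otherwise (b) applies with all $s_\theta=0$. ∎

### A.1 Analysis of the Auditors

We need an approximation lemma and a deviation lemma. The second says that the costs of libraries add, up to lower-order factors. The largest dimension is never multiplied by the largest log-cardinality.

**Lemma 6.** *Let $\delta=n^{-1/(2+\tau)}$. There are $O(\ell)$ libraries, each of cost $\lessapprox\delta^{-\tau}$, with the following property. For every $g\in\mathcal G_\theta$, one can choose a space from each library so that their sum contains a function within $C\ell\delta$ of $g$ in supremum norm.*

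**Lemma 7.** *Let $Z=\Delta+n^{-1/2}\xi$, where $\xi$ is standard Gaussian noise on a Hilbert space. Define $T$ by (4), using $K$ libraries of cost at most $\Lambda$, and let $a=\min_V\|\Delta-\Pi_V\Delta\|_*$. With probability at least $1-(2K+4)n^{-2}$,*
$$
\tfrac34\|\Delta\|_*^2-2a^2-\frac{CK^2\Lambda\ell}n\le T\le\tfrac54\|\Delta\|_*^2+\frac{CK^2\Lambda\ell}n .
$$

**Proof of Theorem 4.** Apply Lemma 7 to $\Delta=g-g_0$, conditionally on the design in (R). By Lemma 6,
$$
K^2\Lambda\ell/n\lessapprox\delta^{-\tau}/n=\delta^2,
$$
and $a\lessapprox\delta$ when $g\in\mathcal G_\theta$. In (R) with $\tau>2$, we have instead $K=1$, $\Lambda=\sqrt n+1$ and $a=0$.

In (R), Bernstein's inequality also gives $\big|\|\Delta\|_*^2-\|\Delta\|^2\big|\le\frac14\|\Delta\|^2+C\ell/n$ with probability at least $1-n^{-2}$. The claim follows for sufficiently large $C_0$. ∎

### A.2 Undetectable Compositions

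Let $n^{-1}\le\delta\le n^{-1/(2+\tau)}$, and put
$$
h=\delta^{1/\gamma},\qquad r=h^{1/\beta}.
$$
A head of amplitude $\delta$ can oscillate on scale $h$. A perturbation of the features of width $r$ can shift its argument by $h$.

For $\beta>1$, we randomize both the value and the slope of the features at every scale above $r$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and is supported in $[-2,2]^d$. Define
$$
\Xi(x)=\ell^{-2}\sum_{t=2^{-j}\in[r,1]}\ \sum_{z\in t\mathbb Z^d\cap\mathcal X}t^\beta\,\chi\Big(\frac{x-z}t\Big)\Big(\zeta_{t,z}+\eta_{t,z}\cdot\frac{x-z}t\Big),\tag{5}
$$
where $\zeta_{t,z}\in\mathbb R$ and $\eta_{t,z}\in\mathbb R^d$ are independent standard Gaussians.

There are polynomially many coefficients, so with probability tending to one they are all $O(\sqrt\ell)$. There are $O(\ell)$ scales, with bounded overlap within each. Therefore
$$
\mathbb P(\|\Xi\|_\beta\le\ell^{-1/4})\to1.\tag{6}
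$$

**Lemma 8 (Oscillation).** *Let $d\ge1$, $\beta>1$ and $I_a=\int_{\mathcal X}\cos(a\Xi/h)\,dx$ for $a\ge1$. All moments of $I_a$ are nonnegative. There is a constant $C$ such that $\mathbb Ee^{\lambda I_a}\to1$ whenever $\lambda\ge0$ and $\lambda\ell^C(r^d+h^{d/2})\to0$.*

Write $x=(x',x'')\in\mathbb R^p\times\mathbb R^{d-p}$ and $\nu=\min(p,d-p)$.

**Lemma 9 (Collisions).** *Let $\beta>1$. Let $\phi$ be a fixed map plus a vector of $p$ independent copies of $\Xi$. Let $\tilde\phi$ be fixed and satisfy*
$$
|\tilde\phi(x',x'')-\tilde\phi(y',x'')|\ge c|x'-y'|\quad\text{on }\mathcal X.\tag{7}
$$
*Let $S$ be the volume of*
$$
\{(x,y)\in\mathcal X^2:\ |\phi(x)-\phi(y)|\le h,\ |\tilde\phi(x)-\tilde\phi(y)|\le h\}.
$$
*Then $\mathbb ES^k\le k!\,[\ell^Ch^p(r^d+h^\nu)]^k$ for all $k\ge1$.*

**Proof of Theorem 5.** Take $\delta=\ell^{-C_1}n^{-1/(2+\bar\tau)}$ with $C_1$ large, and put $\lambda=n\delta^2$. Then
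$$
\lambda\to\infty,\qquad\lambda\le\ell^{-C_1}\delta^{-\tau}.
$$
We construct priors under which $\|g\|_\infty\le\delta$ and $\|g\|\gtrsim\delta$, and whose independent draws satisfy
$$
\mathbb E\exp(n\langle g,\tilde g\rangle)\le1+o(1).\tag{8}
$$

This suffices. In (W), the left side of (8) equals $1+\chi^2(\mathbb P_\pi,\mathbb P_0)$. In (R), that quantity is
$$
\mathbb E\Big(\int e^{g\tilde g}\Big)^n\le e^{n\delta^4}\,\mathbb Ee^{n\langle g,\tilde g\rangle},
$$
and $n\delta^4\to0$ because $\bar\tau\le2$. Note that conditioning a prior on an event of probability tending to one preserves (8).

Below, $b$ is a smooth bump with values in $[0,1]$, supported in the open unit cube of the relevant dimension and equal to one on its middle half. The $\sigma_i$ are independent random signs.

*Case 1: $\tau=\tau_1$.* This includes all $\beta\le1$. Put $t=\delta^{1/\beta_*}$ and take
$$
\phi_1=ct^\beta\sum_i\sigma_ib(x/t-i),
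$$
summing over $N\asymp t^{-d}$ disjoint cubes in $\mathcal X$. Set the other features to zero. Take $f\in\mathcal H_p^\gamma$ with $f(u)=c\operatorname{sign}(u_1)|u_1|^{\min(\gamma,1)}$ for $|u_1|\le1$.

Then $g=\sum_i\sigma_ig_i$, where the $g_i$ have disjoint supports and $\|g_i\|^2\asymp\delta^2/N$. The left side of (8) is at most $\exp(C\lambda^2/N)$. This tends to one because $N\asymp\delta^{-2\tau_1}$.

*Case 2: $\tau=\tau_2$ and $\beta>1$.* Take $\phi_1=\Xi$, the other features zero, and $f(u)=c\delta\cos(u_1/h)\in\mathcal H_p^\gamma$. The fields $\Xi+\tilde\Xi$ and $\Xi-\tilde\Xi$ are independent copies of $\sqrt2\,\Xi$. The product formula for cosines therefore gives
$$
\mathbb Ee^{n\langle g,\tilde g\rangle}=\big(\mathbb Ee^{c^2\lambda I_{\sqrt2}/2}\big)^2.
$$
This tends to one by Lemma 8, since $r^d+h^{d/2}\le2\delta^{\tau_2}$.

Moreover, $\|g\|^2=c^2\delta^2(1+I_2)/2$. Nonnegativity of the moments gives $\mathbb EI_2^2\le2\lambda^{-2}\mathbb Ee^{\lambda I_2}\to0$. Conditioning on $|I_2|\le1/2$ and on the event in (6) yields the required prior.

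*Case 3: $\tau=\tau_3>\max(\tau_1,\tau_2)$.* Here $\beta>1$ and $p>d/\beta$. Take
$$
\phi(x)=c\,\chi(x)\,x'+(\Xi_1,\dots,\Xi_p)(x),\qquad f(u)=c\delta\sum_{i\in\mathbb Z^p}\sigma_ib(u/h-i),
$$
with independent fields conditioned on the event in (6).

For each $x''$, the map $x'\mapsto\phi(x',x'')$ is a $C^1$ perturbation of size $o(1)$ of $cx'$. It therefore satisfies (7), is Lipschitz, and has image containing $[c/4,3c/4]^p$. Since $|f|=c\delta$ on a constant fraction of that cube, $\|g\|\gtrsim\delta$.

Given $\phi$ and $\tilde\phi$, we have $n\langle g,\tilde g\rangle=\lambda\,\sigma^\top M\tilde\sigma$, where
$$
M_{ij}=c^2\int_{\mathcal X}b(\phi/h-i)\,b(\tilde\phi/h-j)\,dx .
$$
By (7), the row and column sums of this nonnegative matrix are $O(h^p)$, and hence so is its operator norm. Since $\gamma\tau_3\le p$, we get $\lambda\|M\|_{\rm op}\to0$.

The moment generating function of a random sign is at most that of a standard Gaussian. Replacing first $\sigma$ and then $\tilde\sigma$ by Gaussians gives
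$$
\mathbb E_{\sigma,\tilde\sigma}e^{\lambda\sigma^\top M\tilde\sigma}\le\det(I-\lambda^2M^\top M)^{-1/2}\le e^{\lambda^2\|M\|_F^2}\le e^{\lambda^2S}.
$$
The last step uses $\sum_ib(u/h-i)b(v/h-i)\le\mathbf 1\{|u-v|\le h\}$.

Fix $\tilde\phi$ and remove the conditioning on $\phi$, at the cost of a factor $1+o(1)$. Since $h^p\le r^d$,
$$
h^p(r^d+h^\nu)\lesssim h^{p+d/\beta}+h^d\lesssim\delta^{2\tau_3}.
$$
Lemma 9 now gives $\mathbb Ee^{\lambda^2S}\le\sum_{k\ge0}(\ell^C\lambda^2\delta^{2\tau_3})^k\to1$. ∎

**Proof of Corollary 3.** Use the prior of Case 2 in dimension $k_i$, with $\beta=\beta_i$ and $\gamma=\prod_{j>i}\min(\beta_j,1)$. Since $\beta\ge2$, we have $\tau_2=\kappa_{\mathcal D}$. We choose $\delta$ according to this exponent. It remains to realize $c\delta\cos(\Xi/h)$ in $\mathcal D$.

The layers before $i$ pass on $k_i$ coordinates, multiplied by constants. Layer $i$ computes $\Xi$ of the original coordinates, which (6) permits. The later layers act as follows.

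- A layer with $\beta_j>1$ multiplies its input by a constant.
- The first layer with $\beta_j\le1$ produces $ch^{\beta_j}\cos(\Xi/h)$.
- Each further layer with $\beta_j\le1$ receives a signal of some amplitude $a$ and applies $u\mapsto ca^{\beta_j-1}\max\{-a,\min(u,a)\}$.

For small enough constants, all these maps lie in the required Hölder balls. The final amplitude is a constant multiple of $h^\gamma=\delta$, and the proof of Theorem 1(b) applies. ∎

## Appendix B. Proofs of Analyses

### B.1 Proofs for the Auditors

**Proof of Lemma 6.** Put $h=\delta^{1/\gamma}$ and $\mu=\max\{d/\beta,(p+d/\beta)/2\}$. Then
$$
\tau=\max\{d/(2\beta_*),\ \min(d/2,\mu)/\gamma\}.
$$
Recall that piecewise Taylor polynomials on cubes of side $t$ approximate an $s$-Hölder function to within $O(t^s)$.

*Case 1: $\mu\ge d/2$.* Every $g\in\mathcal G_\theta$ has bounded Hölder norm of order $s=\min(\gamma,\beta_*)$ (Juditsky et al., 2009, Section 3.2). One piecewise polynomial space of dimension $O(\delta^{-d/s})$ suffices. Its cost is $O(\delta^{-d/(2s)})=O(\delta^{-\tau})$.

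*Case 2: $\mu<d/2$ and $\gamma\le1$.* For each $\psi$ in an $h$-net of the feature maps, take the space of functions $F\circ\psi$ with $F$ piecewise constant on cubes of side $h$. This library approximates $\mathcal G_\theta$ to within $O(\delta)$. It has $N\lesssim h^{-p}$ and $H\lesssim h^{-d/\beta}$, so its cost is $O(h^{-\mu})=O(\delta^{-\tau})$.

*Case 3: $\mu<d/2$ and $\gamma>1$.* We use a separate library for each scale of the head.

Let $\Phi$ be a Schwartz kernel whose Fourier transform is compactly supported and equals one near zero. Write $\Phi_u=u^{-p}\Phi(\cdot/u)$, so that $\|\Phi_u*f-f\|_\infty\lesssim u^\gamma$. Put $f_1=\Phi*f$, and $f_u=(\Phi_u-\Phi_{2u})*f$ for dyadic $u\in[h,1)$. Telescoping and Bernstein's inequality for band-limited functions give
$$
\Big\|f-\sum_uf_u\Big\|_\infty\lesssim\delta,\qquad\|\partial^af_u\|_\infty\le Cu^\gamma(C/u)^{|a|_1}\quad\text{for all multi-indices }a.\tag{9}
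$$
Thus a Taylor expansion of $f_u$ of order $k=\lceil C\ell\rceil$ has error at most $\delta$ over distances $O(u)$.

On $[-1,1]^p$, every $f_u$ is therefore within $\delta$ of a fixed piecewise polynomial space $\mathcal P_u$ of dimension $\lessapprox u^{-p}$. By the volume bound for finite-dimensional balls, the set of all possible $f_u$ has a $C\delta$-net of log-cardinality $\lessapprox u^{-p}$.

Set $\epsilon_u=\delta u^{1-\gamma}\le u$ and
$$
A=u^{-p},\qquad B=\epsilon_u^{-d/\beta},\qquad E=u^{-d/\beta}\le B.
$$
By (9), changing the argument of $f_u$ by $O(\epsilon_u)$ changes its value by $O(\delta)$. We approximate $f_u\circ\phi$ in one of two ways.

If $A\ge B$, we enumerate the features. Use the spaces $\{P\circ\psi:P\in\mathcal P_u\}$, with $\psi$ in an $\epsilon_u$-net. The error is $O(\delta)$, with $N\lessapprox A$ and $H\lesssim B$.

If $A<B$, we enumerate the head, and the features only coarsely. Choose $F$ within $C\delta$ of $f_u$ from its net, and $\psi$ within $u$ of $\phi$ from a $u$-net. Approximate $\phi-\psi$ to within $O(\epsilon_u)$ by a piecewise polynomial map $P$ of degree less than $\beta$ on cubes of side $\epsilon_u^{1/\beta}$. Then $|P|\lesssim u$, and (9) gives
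$$
f_u\circ\phi=F(\psi+P)+O(\delta)=\sum_{|a|_1<k}\frac{(\partial^aF)\circ\psi}{a!}\,P^a+O(\delta).
$$
The sum lies in the span of the functions $(\partial^aF)\circ\psi$ multiplied by piecewise polynomials of degree at most $k\beta$ on the same cubes. This space depends only on $(F,\psi)$. The resulting library has $N\lessapprox B$ and $H\lessapprox A+E\le2B$.

In both cases the cost is $\lessapprox\sqrt{BA+BE}$. For fixed $\delta$, each of $BA$ and $BE$ is proportional to a power of $u$, so it is largest at an endpoint of $[h,1]$. At $u=1$, both equal $\delta^{-d/\beta}$. At $u=h$, they equal $h^{-p-d/\beta}$ and $h^{-2d/\beta}$. All these values are at most $\delta^{-2\tau}$. Summing over the $O(\ell)$ scales completes the proof. ∎

**Proof of Lemma 7.** Order the libraries so that $H_1\le\dots\le H_K$. Let $U_i$ be the orthogonal complement of $V_1+\dots+V_{i-1}$ in $V_1+\dots+V_i$. It has dimension at most $N_i$. Because of the ordering, it takes at most $e^{KH_i}$ values.

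A chi-square variable with at most $N$ degrees of freedom deviates from its mean by more than $2\sqrt{Ny}+2y$ with probability at most $2e^{-y}$ (Laurent & Massart, 2000). Apply this to every possible $U_i$ with $y=KH_i+2\ell$, and sum over $i$. With probability at least $1-2Kn^{-2}$,
$$
\big|\|\Pi_V\xi\|_*^2-\dim V\big|\le CK^2\Lambda\ell\quad\text{for all }V.
$$

Write $\Delta_V=\Delta-\Pi_V\Delta$. There are at most $e^{K\Lambda}$ spaces $V$. Gaussian tail bounds and the AM–GM inequality show that, with probability at least $1-4n^{-2}$,
$$
\frac{2|\langle\xi,\Delta\rangle|}{\sqrt n}\le\frac{\|\Delta\|_*^2}4+\frac{C\ell}n,\qquad
\frac{2|\langle\xi,\Delta_V\rangle|}{\sqrt n}\le\|\Delta_V\|_*^2+\frac{2(K\Lambda+2\ell)}n\quad\text{for all }V.
$$
Substitute these bounds into the identity
$$
\|\Pi_VZ\|_*^2-\frac{\dim V}n=\|\Delta\|_*^2+\frac{2\langle\xi,\Delta\rangle}{\sqrt n}-\|\Delta_V\|_*^2-\frac{2\langle\xi,\Delta_V\rangle}{\sqrt n}+\frac{\|\Pi_V\xi\|_*^2-\dim V}n.
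$$
The upper bound follows for every $V$. The lower bound follows for the $V$ that attains $a$. ∎

### B.2 Proofs for the Random Features

We use two elementary facts.

First, for $y\in\mathcal X$ and a scale $t$ in (5), choose a grid point $z$ with $|y-z|\le t/2$. Call $(t,z)$ the *cell of $y$ at scale $t$*. Its cutoff $\chi((x-z)/t)$ equals one when $|x-y|\le t/2$ and vanishes when $|x-y|\ge3t$.

Second, let $\omega(D)=A\max(D,r)^{-s}$ with $A,s\ge0$. For a finite, possibly empty set $Q\subset\mathcal X$, put $D(y)=\min\{1,\operatorname{dist}(y,Q)\}$. Then
$$
\int_{\mathcal X}\omega(D(y))\,dy\lesssim(\#Q+1)\,\ell\,\big(r^d\omega(r)+\omega(1)\big).\tag{10}
$$
Indeed, $\omega(D(y))\le\omega(1)+\sum_{z\in Q}\omega(|y-z|)$. Each summand has integral at most a constant times $r^d\omega(r)+\int_r^1t^d\omega(t)\,dt/t$, and $t^d\omega(t)$ is monotone on $[r,1]$.

**Proof of Lemma 8.** For signs $\sigma_1,\dots,\sigma_k$, let $v(x)=\operatorname{Var}\sum_i\sigma_i\Xi(x_i)$. Expanding the product of cosines gives
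$$
0\le\mathbb EI_a^k=2^{-k}\sum_\sigma\int_{\mathcal X^k}e^{-a^2v(x)/(2h^2)}dx\le\max_\sigma\int_{\mathcal X^k}e^{-v(x)/(2h^2)}dx.\tag{11}
$$
The variance $v$ is the sum of the squared coefficients of the independent Gaussians in (5), so any subset of these coefficients bounds it below. Fix $\sigma$, and put
$$
R=6\ell^3r,\qquad\vartheta=\ell^{C}(r^d+h^{d/2})
$$
with $C$ large. No constant below depends on $k$.

*Isolated points.* Join two indices when their points are within distance $R$, and suppose $s$ points are isolated. Take a dyadic $t\in(R/6,R/3]$. In the cell of an isolated point, the variable $\zeta_{t,z}$ has coefficient $\pm\ell^{-2}t^\beta$. Different isolated points have different cells. Hence $v\ge s\ell^2h^2$, and
$$
e^{-v/(4h^2)}\le e^{-s\ell^2/4}\le\vartheta^s .
$$
The graph has a spanning forest with the same isolated vertices. The last integral in (11) is therefore at most
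$$
\sum_F\vartheta^{s(F)}\int_{\Omega_F}e^{-v(x)/(4h^2)}dx.\tag{12}
$$
Here $F$ ranges over forests on $\{1,\dots,k\}$, and $s(F)$ counts isolated vertices. The set $\Omega_F$ consists of the configurations in which every edge of $F$ has length at most $R$.

*One leaf from each tree.* Suppose $F$ has $J$ nontrivial trees, of sizes $n_1,\dots,n_J\ge2$. Choose a leaf in tree $j$. Write $y_j$ for the position of its neighbor and $y_j+w_j$ for its own position, so that $|w_j|\le R$. Fix all positions except those of the chosen leaves, and put
$$
D_j=\min\{1,\ \min_{i<j}|y_j-y_i|\}.
$$

If $D_j\ge20R$, take the cell of $y_j$ at the dyadic scale $t_j\in(D_j/8,D_j/4]$. Its cutoff equals one within distance $R$ of $y_j$. It vanishes within distance $R$ of every $y_i$ with $i<j$. These cells are consequently distinct. The coefficient vector of the corresponding $\eta$ has the form
$$
\pm\ell^{-2}t_j^{\beta-1}(w_j-m_j),
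$$
where $m_j$ depends only on the fixed positions and on $w_{j+1},\dots,w_J$. Thus
$$
v\ge\ell^{-4}\sum_{j:\,D_j\ge20R}t_j^{2\beta-2}\,\|w_j-m_j\|_2^2 .
$$

Integrate over $w_1,w_2,\dots,w_J$ in this order. If $D_j\ge20R$, step $j$ is a Gaussian integral bounded by $C(\ell^2hD_j^{1-\beta})^d$, whatever the value of $m_j$. Otherwise it is bounded by $(2R)^d$. In both cases it is $\lessapprox\omega(D_j)$, where
$$
\omega(D)=h^d\max(D,r)^{-d(\beta-1)}.
$$

*The remaining points.* The bound now depends only on $y_1,\dots,y_J$. Integrating the other $n_j-2$ vertices of tree $j$ along its edges gives at most $(2R)^{d(n_j-2)}$. Each isolated vertex gives at most one.

Next integrate over $y_J,\dots,y_1$. Since $\omega(r)=r^d$ and $\omega(1)=h^d$, inequality (10) bounds step $j$ by $Cj\ell(r^{2d}+h^d)$. Tree $j$ therefore contributes at most $j\vartheta^{n_j}$ in total, and the term of $F$ in (12) is at most $J!\,\vartheta^k$.

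*Summation.* By Cayley's formula, the exponential generating function of trees with at least two vertices is
$$
\mathcal T(z)=\sum_{j\ge2}\frac{j^{j-2}z^j}{j!}\le\sum_{j\ge2}(ez)^j.
$$
That of forests with exactly $J$ such trees and any number of isolated vertices is $e^z\mathcal T(z)^J/J!$. With $z=\lambda\vartheta\to0$, we conclude that
$$
1\le\mathbb Ee^{\lambda I_a}\le e^z\sum_{J\ge0}\mathcal T(z)^J\to1.\qquad∎
$$

**Proof of Lemma 9.** Let $\Gamma=\{(x,y)\in\mathcal X^2:|\tilde\phi(x)-\tilde\phi(y)|\le h\}$. Then
$$
\mathbb ES^k=\int_{\Gamma^k}\mathbb P\big(|\phi(x_j)-\phi(y_j)|\le h\text{ for all }j\le k\big)\prod_jdx_j\,dy_j.\tag{13}
$$
Let $D_j$ be the distance from $y_j$ to $\{x_i,y_i:i<j\}$, truncated at one. Put $\bar D_j=\max(D_j,r)$ and $e_j=h/\bar D_j^\beta\in[h,1]$.

*Conditional variance.* Suppose $D_j\ge8r$, and take the cell of $y_j$ at the dyadic scale $t\in(D_j/8,D_j/4]$. Its Gaussians do not enter the values of $\Xi$ at any earlier pair. Their coefficient vector in $\Xi(x_j)-\Xi(y_j)$ is
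$$
\ell^{-2}t^\beta\big[\chi(s)(1,s)-(1,s_0)\big],\qquad s=\frac{x_j-z}t,\quad s_0=\frac{y_j-z}t,\quad|s_0|\le\tfrac12 .
$$
The bracket has Euclidean norm at least $c\min\{|s-s_0|,1\}$. If $\chi(s)\le1/2$, this follows from its first coordinate. Otherwise, its inner product with $(-s_0\cdot u,u)$ is $\chi(s)(s-s_0)\cdot u$, and we choose the best coordinate vector $u$.

Given the earlier increments, the conditional standard deviation of $\Xi(x_j)-\Xi(y_j)$ is therefore at least
$$
c\,\ell^{-2}D_j^{\beta-1}\min\{|x_j-y_j|,D_j\}.
$$
The $p$ coordinates of $\phi$ are independent. Successive conditioning bounds the probability in (13) by $\prod_jq_j$, where
$$
q_j=\ell^C\Big[e_j^p+\min\Big\{1,\frac{e_j\bar D_j}{|x_j''-y_j''|}\Big\}^p\,\mathbf 1\{|x_j''-y_j''|\le\bar D_j\}\Big].
$$
This bound also holds when $D_j<8r$, because then $e_j\gtrsim1$.

*Integration.* We integrate the pairs in the order $j=k,\dots,1$. By (7), for fixed $y_j$ and $x_j''$, the allowed values of $x_j'$ have volume $O(h^p)$. Since $\nu=\min(p,d-p)$ and $e_j\ge h$, radial integration in $\mathbb R^{d-p}$ gives $\int q_j\,dx_j''\lessapprox e_j^\nu$.

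Finally, $e_j^\nu=\omega(D_j)$ for $\omega(D)=h^\nu\max(D,r)^{-\beta\nu}$. Here $\omega(r)=1$ and $\omega(1)=h^\nu$. By (10), its integral over $y_j$ is at most $Cj\ell(r^d+h^\nu)$. Pair $j$ thus contributes at most $j\,\ell^Ch^p(r^d+h^\nu)$, uniformly in the earlier pairs. Multiplying these bounds proves the lemma. ∎
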